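# Repeated Words in Stationary Ergodic Processes, with Applications to Entropy Estimation and Suffix Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** – Consider $n$ letters from a stationary ergodic process with finite alphabet and entropy rate $H>0$. We count the words that occur exactly $m\ge2$ times, classified by the blocks that flank their occurrences. When these flanks are not all identical, the count divided by $n$ has an explicit limit of the form $q/(m(m-1)H)$. Logarithmic averages converge in $L^1$ for every such process. The convergence is almost sure, without averaging, if the process is nonlattice and some two-sided conditional distribution is not uniform on its support. No mixing is assumed. In the same senses we obtain the law of the number of longest matches, the law of the gaps between ranked match-lengths, and the size of the suffix tree. We also derive an entropy estimator made of three counts, with no tuning parameter.

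**Index Terms** – Entropy rate, pattern matching, suffix trees, maximal repeats, renewal theory.

## I. Introduction

The entropy rate $H$ of a stationary ergodic process can be read from the repetitions in one realization. Wyner and Ziv [20] and Ornstein and Weiss [15] showed that the longest match into $n$ earlier letters has length about $(\log n)/H$. Grassberger [7] proposed averaging match-lengths over positions, and Shields [17] showed that this works for mixing Markov chains but not in general. Kontoyiannis, Algoet, Suhov and Wyner [13] proved that sliding-window and increasing-window averages are consistent under a Doeblin condition. A variant that avoids the condition appears in [6].

These results locate a match-length to within $o(\log n)$. They do not say how many positions tie for the longest match, by how much the best match beats the second best, or how many nodes the suffix tree has. Questions of this kind have been studied for memoryless and Markov sources by generating functions [2][8][9][19]. In this paper we answer them for stationary ergodic sources of positive entropy.

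Let $\{X_i\}$ be stationary and ergodic, with finite alphabet $\mathcal A$, distribution $P$ and shift $T$. Logarithms are natural. Write $Y_t=X_{-\infty}^{t-1}$, and let $P_y$ and $E_y$ denote conditional probability and expectation for $X_0^\infty$ given $Y_0=y$. Put
$$I=-\log P_{Y_0}(X_0),\qquad H=EI,\qquad S_0=0,\qquad S_{j+1}-S_j=I\circ T^j\quad(j\in\mathbf Z).$$

An *occurrence* of a nonempty word $w$ in $X_1^n$ is an identity $w=X_i^{t-1}$ with $1\le i<t\le n+1$. We call $i$ its *start* and $t$ its *end*. The *count* $N_n(w)$ is the number of occurrences, overlaps included.

Fix $b\ge1$. The left and right *flanks* of an occurrence are $X_{i-b}^{i-1}$ and $X_t^{t+b-1}$. The *type* of a word with count $m$ is the multiset
$$\sigma=\{(u_1,v_1),\dots,(u_m,v_m)\}$$
of its pairs of flanks. A type is *proper* if these pairs are not all equal. Let $Z_n(\sigma)$ be the number of words, of all lengths, that have type $\sigma$. With $\langle\sigma\rangle$ the number of distinct orderings of $\sigma$, define
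$$\alpha_i=\langle\sigma\rangle\prod_{j=1}^mP\{X_{i-b}^{i-1}=u_j\mid X_i^\infty\},\qquad \beta(y)=\prod_{j=1}^mP_y(v_j),$$
$$q(\sigma)=E\alpha_0\cdot E\beta(Y_0),\qquad z(\sigma)=\frac{q(\sigma)}{m(m-1)H}.$$

The process is *lattice* if $\phi(Y_1)=e^{\mathrm i\tau I}\phi(Y_0)$ a.s., for some real $\tau\ne0$ and some measurable $\phi$ with $|\phi|=1$. Finally, let
$$\operatorname{Av}_K a_n=\frac1{\log K}\sum_{n\le K}\frac{a_n}{n}.$$

**Theorem 1.** *Let $\{X_i\}$ be a stationary ergodic process with finite alphabet and $H>0$, and let $\sigma$ be a proper type.*

*(a) As $K\to\infty$, $\operatorname{Av}_K\,Z_n(\sigma)/n\to z(\sigma)$ in $L^1$.*

*(b) If the process is nonlattice, then $\operatorname{Av}_K\,E|Z_n(\sigma)/n-z(\sigma)|\to0$.*

*(c) If the process is nonlattice and satisfies the condition below, then*
$$\frac{Z_n(\sigma)}n\to z(\sigma)\qquad\text{a.s. and in }L^1.$$

**Odds Condition (OC):** *There are $\ell\ge1$ and $v,v'\in\mathcal A^\ell$ such that, with positive probability, the conditional probabilities of $\{X_0^{\ell-1}=v\}$ and $\{X_0^{\ell-1}=v'\}$ given all the other coordinates are positive and unequal.*

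Remarks:

*1. Interpretation.* Draw a past from $P$ and continue it independently $m$ times. Separately, draw a future and extend it backwards independently $m$ times. Then $q$ is the law of the resulting flanks. Thus the repeats behave as if there were $n/(m(m-1)H)$ words of count $m$, with flanks generated in this way.

*2. Lattice processes.* For an i.i.d. process, being lattice means that the logarithms of the positive letter probabilities are multiples of one number. Suffix tree statistics can then oscillate periodically in $\log n$ [2][8], so the averaging in (a) cannot be dropped in general.

*3. The odds condition.* (OC) fails only if every two-sided conditional distribution is uniform on its support. Consider the example of [13], an arbitrary ergodic process seen through a memoryless channel with positive transition probabilities. It satisfies (OC) unless the output is i.i.d. uniform, so (c) applies whenever the output is nonlattice.

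The Appendix also shows that both hypotheses of (c) hold if the finite log-ratios of the probabilities in (OC) are not confined to a set $a\mathbf Z$. An example is any ergodic process paired with independent i.i.d. noise of law $(1/2,1/3,1/6)$.

*4. Earlier work.* Average suffix tree sizes were found in [2][8] for memoryless sources and in [9] for Markov sources. The law of the number of longest matches was found in [19] for memoryless sources. For tries built from *independent* strings, see [3] for dynamical sources, [10] for the renewal method, and [11] for fringe subtrees, where the factor $1/(m(m-1)H)$ appears. We know of no published result that gives these constants without independence or mixing assumptions.

*5. Method.* Downarowicz and Lacroix [4] showed that the continuations of a typical long word of fixed length are nearly independent. We need a pathwise statement that covers all lengths at once and survives the selection of words by their counts. This is Lemma 2. It combines Markov approximation, as in [1], with a martingale form of Finner's inequality [5]. The Appendix adapts the method of essential values [16].

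*6. Limitations.* We prove no rates of convergence. Improper types are excluded because one long repeat produces many words of improper type. Corollary 2 includes them under the Doeblin condition.

## II. Applications

We write $a_n\rightsquigarrow a$ if (a), (b) and (c) hold, each under its own hypotheses, with $a_n$ and $a$ in place of $Z_n(\sigma)/n$ and $z(\sigma)$. This relation is preserved by finite linear combinations. It is also preserved by approximations whose error is asymptotically arbitrarily small, both a.s. and in mean. The standing assumptions of Theorem 1 remain in force.

A word is *right-branching* if its occurrences are not all followed by the same letter, and *left-branching* if they are not all preceded by the same letter. Right-branching words are the branching nodes of the suffix tree, so there are at most $n$ of them. In Section III we show that
$$\lim_{M\to\infty}\limsup_n\frac1n\#\{w\text{ right-branching}:N_n(w)>M\}=0\quad\text{a.s.}\tag{1}$$
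By boundedness the same holds in mean.

### A. Entropy Estimation

Among the words that occur exactly twice, let $A_n$ be the number that are right-branching, $A'_n$ the number that are left-branching, and $B_n$ the number that are both.

**Corollary 1.** *If the process is nonlattice and satisfies (OC), then*
$$\hat H_n=\frac{nB_n}{2A_nA'_n}\to H\quad\text{a.s.}$$
*Without these two hypotheses, the estimator converges in probability when $A_n/n$, $A'_n/n$ and $B_n/n$ are replaced by their logarithmic averages.*

*Proof:* Let $a=1-Ee^{-I}$, and let $a'$ be the same quantity for the reversed process. Both are positive because $H>0$. Theorem 1 with $m=2$ and $b=1$ gives the three limits $a/(2H)$, $a'/(2H)$ and $aa'/(2H)$. ∎

The Doeblin condition (DC) of [13] asks that $P\{X_0=a\mid X_{-\infty}^{-r_0}\}\le\beta_0$ a.s. for all $a$, for some $r_0\ge1$ and $\beta_0<1$. Under (DC) a single count suffices.

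**Corollary 2.** *Assume (DC), and let $\mathcal R_n$ be the number of distinct words with $N_n(w)\ge2$. Then*
$$\frac{\mathcal R_n}n\rightsquigarrow\frac1H,\qquad \frac{\#\{w:N_n(w)=m\}}n\rightsquigarrow\frac1{m(m-1)H}\quad(m\ge2).$$

*Proof:* Under (DC), every block of length $\ell$ has conditional probability at most $\delta_\ell=\beta_0^{\lfloor\ell/r_0\rfloor}$ given its past. By the Borel–Cantelli lemma, the longest repeat in $X_1^n$ has length $O(\log n)$ a.s.

Let $\mathcal R_n^\ell$ count the repeated words whose first two occurrences are followed by the same $\ell$ letters. The words whose second occurrence has end $t$ are determined by $X_1^{t-1}$, and they all have the same first end. Hence $E\mathcal R_n^\ell\le\delta_\ell E\mathcal R_n$. Azuma's inequality, applied in each residue class mod $\ell$ with increments truncated at $O(\log n)$, gives $\mathcal R_n^\ell\le\delta_\ell\mathcal R_n+o(n)$ a.s.

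Every other repeated word arises by deleting fewer than $\ell$ final letters from a right-branching word of $X_1^{n+\ell}$ whose count is at least as large. So $\mathcal R_n-\mathcal R_n^\ell\le\ell(n+\ell)$. Taking $\ell=r_0$ shows that $\mathcal R_n=O(n)$ a.s. and in mean.

Consequently $\mathcal R_n^\ell/n$ is negligible for large $\ell$. For fixed $\ell$, (1) shows that the words of large count with unequal right flanks of length $\ell$ are negligible too. Now sum Theorem 1 with $b=\ell$ over the types with unequal right flanks. For count $m$ their total $q$-mass is $1-Ee^{-(m-1)S_\ell}$, which tends to one as $\ell\to\infty$. ∎

### B. Ranked Match-Lengths

Let $L_i^{(j)}$ be the length of the longest word in $X_1^n$ that starts at $i$ and has at least $j$ other occurrences. Let $\mu_i$ be the number of other occurrences of the word of length $L_i^{(1)}$.

**Corollary 3.** *For $j,s\ge1$,*
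$$\frac{\#\{i\le n:\mu_i=j\}}n\rightsquigarrow\frac{E(1-e^{-I})^j}{jH},$$
$$\frac{\#\{i\le n:L_i^{(j)}-L_i^{(j+1)}\ge s\}}n\rightsquigarrow\frac{Ee^{-jS_{s-1}}-Ee^{-jS_s}}{jH}.$$
*In particular, the limit law of the $j$th gap has mean $1/(jH)$.*

*Proof:* The last $\lceil\epsilon n\rceil$ letters of $X_1^n$ eventually have conditional probability below $e^{-\epsilon nH/2}$ given their past. At most $n$ values of these letters repeat an earlier block. So, by Borel–Cantelli, $X_1^n$ has $o(n)$ repeated suffixes. Discard the $o(n)$ starts of those whose count is $j+1$.

For the remaining $i$, we have $\mu_i=j$ exactly when a word of count $j+1$ starts at $i$ and is followed there by a letter that follows none of its other occurrences. The $j$th gap is at least $s$ exactly when a word of count $j+1$ starts at $i$ and its continuations agree for precisely $s-1$ letters. In each case the word is unique. Sum Theorem 1 over types, weighting each by its number of qualifying starts. ∎

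### C. Suffix Trees and Maximal Repeats

A *maximal repeat* is a word that branches on both sides. Let $g_a=P_{Y_0}(a)$, let $(g'_a)$ be an independent copy of $(P\{X_{-1}=a\mid X_0^\infty\})_a$, and put $h(x)=-(1-x)\log(1-x)$.

**Corollary 4.** *The number of branching nodes of the suffix tree and the number of maximal repeats, divided by $n$, converge in the sense of $\rightsquigarrow$ to*
$$\frac1HE\sum_ah(g_a)\qquad\text{and}\qquad\frac1HE\Big\{\sum_ah(g_a)+\sum_ah(g'_a)-\sum_{a,a'}h(g_ag'_{a'})\Big\},$$
*respectively.*

*Proof:* For count $m$, the relevant $q$-masses are $E(1-\sum_ag_a^m)$ and $E\{(1-\sum_ag_a^m)(1-\sum_a(g'_a)^m)\}$. Sum over $m$, using (1) and the identity $\sum_{m\ge2}x^m/(m(m-1))=x-h(x)$. ∎

## III. Proof of Theorem 1: Pointwise Convergence

We begin with a reduction. For $t\ge2$, let $t^*$ be the largest $s\in[1,t)$ that maximizes the length of the common suffix of $X_1^{s-1}$ and $X_1^{t-1}$. Call $t$ *$\ell$-predicted* if $X_t^{t+\ell-1}=X_{t^*}^{t^*+\ell-1}$. Put $p_\ell=E\max_{v\in\mathcal A^\ell}P_{Y_0}(v)$.

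**Lemma 1.** *Almost surely, at most $(p_\ell+o(1))n$ of the positions $t\le n+1$ are $\ell$-predicted. Moreover, $p_\ell\to0$.*

*Proof:* Given $Y_t$, only one value of $X_t^{t+\ell-1}$ makes $t$ predicted. Apply Azuma's inequality in each residue class mod $\ell$, then Borel–Cantelli and the ergodic theorem. Finally, $p_\ell^2\le Ee^{-S_\ell}\to0$. ∎

Suppose that the right flanks of $\sigma$ are not all equal. Then
$$\text{among the prefixes of any one string, at most $b$ have type }\sigma.\tag{2}$$
Indeed, the prefixes of count $m$ have the same starts. If the sequences at these starts agree for exactly $d$ letters, then the right flanks differ only for lengths in $(d-b,d]$. In particular $Z_n(\sigma)\le bn$.

It suffices to prove Theorem 1 for such types. If only the left flanks of $\sigma$ differ, split $\sigma$ into types with flank length $\ell>b$. Those with equal right flanks have total $q$-mass at most $p_\ell$. The last end of any word of such a type is $\ell$-predicted, and by the mirror image of (2), at most $b$ words of type $\sigma$ share an end. So there are at most $(bp_\ell+o(1))n$ of these words, and we may let $\ell\to\infty$.

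From now on the right flanks of $\sigma$ are not all equal. Define
$$\kappa(s)=\frac{e^{(m-1)s}e^{-e^s}}{m!},\qquad \Phi(y,\lambda)=E_y\sum_{j\ge0}\beta(Y_j)\kappa(\lambda-S_j),\qquad c=\frac{E\beta(Y_0)}{m(m-1)H}.$$
Thus $z(\sigma)=c\,E\alpha_0$. Let $Z_n(\sigma;w)$ count the words of type $\sigma$ that begin with $w$. The next result says that, for every source, most moderately large subtrees have the statistics of a trie of independent strings.

**Theorem 1′.** *Fix $\epsilon>0$ and $C\ge1$. For every large $M$, the following holds a.s. for all large $n$. Outside a set of at most $\epsilon n$ starts $i$ and a set of at most $\epsilon n$ ends $t$, every word $w=X_i^{t-1}$ in $X_1^n$ with $M/C\le N_n(w)\le M$ satisfies*
$$\left|\frac{Z_n(\sigma;w)}{N_n(w)}-\alpha_i\,\Phi\big(Y_t,\log N_n(w)\big)\right|\le\epsilon.$$

We need three more lemmas. A *sample* is a finite multiset of pairs in $\mathcal A^b\times\mathcal A^r$, whose components we call *labels* and *strings*. A function $F$ of samples is *stable* if adding one pair changes it by at most one. For a law $\pi$ on $\mathcal A^r$, let $F^\pi(\xi)$ be the mean of $F$ when the strings of $\xi$ are replaced by independent draws from $\pi$ and the labels are kept. Then $F^\pi$ is stable too.

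Let $\xi_n(w)$ be the sample of pairs $(X_{i-b}^{i-1},X_t^{t+r-1})$ over the occurrences of $w$, and let $\pi_t$ be the law $P_{Y_t}$ on $\mathcal A^r$.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $M_0$ with the following property. Given $M\ge M_0$, $r\le\sqrt M$ and a stable $F$, there is $k$ such that, a.s. for large $n$ and for all but $\epsilon n$ ends $t$,*
$$|F(\xi_n(w))-F^{\pi_t}(\xi_n(w))|\le\epsilon N_n(w)$$
*for every word $w$ with end $t$, length at least $k$ and count at least $M$. The mirror statement, with $X_1^n$ read from right to left, also holds.*

Let $w_i$ be the shortest word in $X_1^n$ that starts at $i$ and has count at most $M$, if there is one. Let $t(i)$ be its end and $\lambda_i=\log N_n(w_i)$. The words $w_i$ form a prefix-free set, which we call the *cut*. Sums involving $w_i$ run over those $i$ for which it exists.

**Lemma 3.** *For each $\epsilon>0$ there is $C$ such that, for every large $M$, the following holds a.s. for large $n$. On a set of at least $(1-\epsilon)n$ starts, $w_i$ exists, $N_n(w_i)\ge M/C$, and the map $i\mapsto t(i)$ is at most $C$-to-one.*

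For a function $f(y,\lambda)$ put $\|f\|_*=\limsup_{\lambda\to\infty}E|f(Y_0,\lambda)|$. For measurable $\chi:[0,\Lambda]\to[-1,1]$ put
$$\Phi_\chi(y,\lambda)=\frac1\Lambda\int_0^\Lambda\chi(u)\,[\Phi(y,\lambda-u)-c]\,du.$$

**Lemma 4.** *The function $\Phi$ is bounded and uniformly Lipschitz in $\lambda$. Moreover:*

*(a) For $\chi\equiv1$, $\|\Phi_\chi\|_*\to0$ as $\Lambda\to\infty$.*

*(b) If the process is nonlattice, then $\sup_\chi\|\Phi_\chi\|_*\to0$ as $\Lambda\to\infty$.*

*(c) If it is nonlattice and satisfies (OC), then $\|\Phi-c\|_*=0$.*

Lemma 4 is proved in the Appendix. We will often use the following consequence of the ergodic theorem. For fixed $M$ and $k$, every word with count between $1$ and $M$ is longer than $k$, a.s. for large $n$.

*Proof of Lemma 2:* Put $\eta=\epsilon/8$ and choose $\ell$ with $p_\ell<\eta^2/2$. Let $Q$ be the stationary Markov approximation of $P$ of order $k>r+\ell$, where $k$ will be chosen last. For $|w|\ge k$, let $Q_w$ be the $Q$-law of the $r$ letters after $w$.

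Call $w$ *spaced* if $|w|\ge k$ and its last $k$ letters have no period at most $r+\ell$. Successive ends of a spaced word differ by more than $r+\ell$. Call $w$ *bad* if it is spaced, $N_n(w)\ge M$, and
$$|F(\xi_n(w))-F^{Q_w}(\xi_n(w))|>6\eta N_n(w).$$
Let $\mathcal W$ consist of the bad words that have no bad proper suffix. Their sets of ends are disjoint and contain all ends of bad words. We show that their total count is eventually at most $2\eta n$.

*Step 1: activation.* A word $w$ is *activated* at the first time $s$ when $X_1^s$ contains $wv$ and $wv'$ for two different $v,v'\in\mathcal A^\ell$. Such a word arises from a right-branching word by deleting fewer than $\ell$ letters. So at most $\ell n$ words are activated by time $n$. Number them in order of activation, breaking ties lexicographically.

An occurrence is *late* if its end exceeds the activation time, and *early* otherwise. For a spaced word, consider the first occurrence whose next $\ell$ letters differ from those of the initial occurrence. All occurrences after it are late, and all occurrences strictly between these two are $\ell$-predicted. If there is no such occurrence, all but the initial one are predicted. Thus all but two early occurrences are predicted.

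Take $M\ge4/\eta$. If more than a fraction $\eta$ of the occurrences of a word in $\mathcal W$ are early, then at least a fraction $\eta/2$ are predicted. By Lemma 1, such words eventually have total count at most $\eta n$. For any other word of $\mathcal W$, the sample $\xi'$ of late occurrences has size $N'\ge N_n(w)/2$, and by stability
$$|F(\xi')-F^{Q_w}(\xi')|>4\eta N'.\tag{3}$$

Let $\mathcal E_n$ be the event that some family of spaced words, none a suffix of another, satisfies (3) with sizes $N'\ge M/2$ summing to at least $\eta n/2$. It remains to rule out $\mathcal E_n$.

*Step 2: a bound under $Q$.* Fix a set of activation numbers $j\le\ell n$ and a size $N_j\ge M/2$ for each. When the $j$th word $w$ is activated, associate with it an array of independent $Q_w$-distributed strings, with one row of length $N_j$ for each label.

Let $\mathcal B_j$ be the event that some initial segments of the rows, of total length $N_j$, form a sample satisfying (3). Replacing one string changes $F$ by at most two. The bounded differences inequality [14] therefore gives, for large $M_0$,
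$$\Pr(\mathcal B_j)\le2(N_j+1)^{|\mathcal A|^b}e^{-8\eta^2N_j}\le e^{-4\eta^2N_j}.$$

Now fill in the array from the data. Each of the first $N_j$ late occurrences of $w$ writes its next $r$ letters, one at a time, into the first free entry in the row of its label. Let $W_j(s)$ be the probability of $\mathcal B_j$ when the letters written by time $s$ are held fixed and the rest are drawn from their conditional law, divided by $\Pr(\mathcal B_j)$.

Before activation put $W_j=1$. Keep $W_j=1$ throughout if $w$ is not spaced, if $\Pr(\mathcal B_j)=0$, or if $w$ is a suffix of, or has as a suffix, a chosen word with a smaller number.

Whether and where $X_s$ is written is determined before time $s$. Under $Q$, its conditional law is that of the corresponding letter of the array. Hence each $W_j$ is a nonnegative $Q$-martingale. The words that write have distinct ends, so at most $r$ of the $W_j$ move at any time. By the conditional Hölder inequality, $\prod_jW_j^{1/r}$ is a supermartingale.

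If the chosen numbers and sizes witness $\mathcal E_n$, then $W_j(n+r)=1/\Pr(\mathcal B_j)$ for all chosen $j$, $Q$-a.s. This has $Q$-probability at most $\prod_je^{-2\gamma N_j}$, where $\gamma=2\eta^2/r$. Summing over all choices,
$$Q(\mathcal E_n)\le e^{-\gamma\eta n/2}\Big(1+\sum_{N\ge M/2}e^{-\gamma N}\Big)^{\ell n}\le e^{-\gamma\eta n/4}.\tag{4}$$
The last inequality holds for large $M_0$ because $\gamma\ge2\eta^2/\sqrt M$. Neither $M_0$ nor the exponent in (4) depends on $k$.

*Step 3: return to $P$.* The event $\mathcal E_n$ depends only on $X_{1-b}^{n+r}$. By the Shannon–McMillan–Breiman and ergodic theorems,
$$\frac1n\log\frac{P(X_{1-b}^{n+r})}{Q(X_{1-b}^{n+r})}\to H(X_0\mid X_{-k}^{-1})-H\quad\text{a.s.}$$
Choose $k$ so that the limit is below $\gamma\eta/8$. By (4), the part of $\mathcal E_n$ on which the ratio is at most $e^{\gamma\eta n/8}$ has summable $P$-probability. So $\mathcal E_n$ occurs only finitely often, a.s.

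Also take $k$ so large that, with probability greater than $1-\eta$, the word $X_{-k}^{-1}$ is spaced and its $Q$-continuation law is within $\eta$ of $\pi_0$ in total variation. This is possible by aperiodicity and martingale convergence. Outside a further $\eta n$ ends, replacing $Q_w$ by $\pi_t$ then changes $F^{Q_w}(\xi_n(w))$ by at most $2\eta N_n(w)$. This proves the first statement.

The proofs of Lemmas 1 and 2 use only exponential bounds for each $n$ and almost sure limits over windows that differ from $[1,n]$ by a bounded amount. They therefore apply when the window is read backwards. ∎

*Proof of Theorem 1′:* Take $r=\lceil\log^2M\rceil$. Let $F(\xi)$ count the words $v$, $0\le|v|\le r-b$, that begin exactly $m$ strings of $\xi$ and for which the labels of these strings, paired with the $b$ letters after $v$, form $\sigma$. Let $D(\xi)$ count the strings that share their first $r-b$ letters with another string.

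Adding a string affects only its own prefixes. So the argument for (2) shows that $F/b$ is stable, and clearly $D/2$ is stable. By (2) again,
$$|Z_n(\sigma;w)-F(\xi_n(w))|\le bD(\xi_n(w))+br.$$
The last term accounts for the at most $r$ strings that run past position $n$.

Write $N=N_n(w)\le M$ and $y=Y_t$. Then
$$D^{\pi_t}(\xi_n(w))\le N\,d_M(y),\qquad d_M(y)=E_y\min(1,Me^{-S_{r-b}}).$$
Since $S_r/r\to H$, we have $Ed_M(Y_0)\to0$. Hence, for large $M$, $d_M(Y_t)$ is small outside a small fraction of ends.

To evaluate $F^{\pi_t}$, draw infinite strings from $P_y$ and remove the restriction on $|v|$. This changes the mean by at most $bNd_M(y)$. Next replace the number $N_u$ of strings with label $u$ by an independent Poisson variable of mean $N_u$. This changes the mean by at most $b\sum_u\sqrt{N_u}=o(N)$. The resulting mean is
$$\langle\sigma\rangle\prod_j\frac{N_{u_j}}N\ \sum_v\frac{(NP_y(v))^me^{-NP_y(v)}}{m!}\,\beta(yv)=N\,\langle\sigma\rangle\prod_j\frac{N_{u_j}}N\ \Phi(y,\log N).$$

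Apply Lemma 2, with threshold $M/C$, to $F/b$ and $D/2$. Apply its mirror image, with string length $b$, to the number of strings equal to a given block. The latter shows that $\langle\sigma\rangle\prod_j(N_{u_j}/N)$ is close to $\alpha_i$ outside a small fraction of starts. Combining these estimates proves the theorem. ∎

*Proof of Lemma 3:* Choose $d$ so that $\max_uP\{X_{-d}^{-1}=u\mid X_0^\infty\}\le1/8$ with probability greater than $1-\epsilon/4$. Apply the mirror image of Lemma 2, with $r=d$, to the largest multiplicity $F$ of a string in the sample. For a sample of size $N$,
$$F^\pi\le N\max_u\pi(u)+\sqrt{N|\mathcal A|^d}.$$
So there are $M_1$ and $k$ such that, eventually, all but $\epsilon n/2$ starts $i$ are *regular* in the following sense: $i>d$, and
$$N_n(X_{i-d}^{t-1})\le\tfrac12N_n(X_i^{t-1})\quad\text{whenever }t-i\ge k,\ N_n(X_i^{t-1})\ge M_1.\tag{5}$$

For $3\le t\le n+1$, let $s_t=\max_{1\le i\le t-2}\log[N_n(X_i^{t-2})/N_n(X_i^{t-1})]$. Then
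$$\#\{t:s_t>s\}\le|\mathcal A|\,ne^{-s}.\tag{6}$$
To see this, fix a letter $a$ and consider the words $w$ with $N_n(wa)<e^{-s}N_n(w)$ that have no proper suffix with the same property. Their sets of ends are disjoint, so the counts $N_n(wa)$ sum to at most $ne^{-s}$. Summing over $a$ gives (6).

Let $M\ge M_1$ and let $n$ be large. If $t(i)=t$, then $M<N_n(X_i^{t-2})\le Me^{s_t}$. Applying (5) in each residue class mod $d$ shows that at most $d(2s_t+1)$ regular starts have $t(i)=t$. In the same way, $w_i$ fails to exist for at most $k+d(2\log n+1)$ regular starts.

By (6), we can fix $s$, independently of $M$, so that $\sum_{t:s_t>s}d(2s_t+1)\le\epsilon n/4$. The remaining regular starts satisfy the lemma with $C=\max\{e^s,d(2s+1)\}$. ∎

*Proof of (1):* Form the tree consisting of the empty word, the words of count greater than $M$, and their one-letter extensions in $X_1^{n+1}$. For large $n$, each leaf is a cut word or corresponds to a start with no $w_i$. The number of cut words is $\sum_i1/N_n(w_i)$. By Lemma 3 the tree has at most $\epsilon n+Cn/M$ leaves, and it has fewer branching nodes than leaves. ∎

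*Proof of Theorem 1(c):* Let $f(y,\lambda)$ be bounded by $B$ and $B$-Lipschitz in $\lambda$. Lemma 3 and the ergodic theorem give
$$\limsup_n\frac1n\sum_i|f(Y_{t(i)},\lambda_i)|\le B\epsilon+C\,E\sup_{\log(M/C)\le\lambda\le\log M}|f(Y_0,\lambda)|.$$
Replacing the interval by a grid of mesh $\epsilon/C$, we obtain
$$\limsup_M\limsup_n\frac1n\sum_i|f(Y_{t(i)},\lambda_i)|\le2B\epsilon+C_\epsilon\|f\|_*\quad\text{a.s.},\tag{7}$$
where $C_\epsilon$ does not depend on $f$.

For $M\ge m$, every word of type $\sigma$ begins with exactly one cut word. Therefore
$$\frac{Z_n(\sigma)}n=\frac1n\sum_i\frac{Z_n(\sigma;w_i)}{N_n(w_i)},$$
and each summand is at most $b$. Use Lemma 3, and then Theorem 1′ with tolerance $\epsilon/C$. They show that the right side differs by $O(\epsilon)$ from $n^{-1}\sum_i\alpha_i\Phi(Y_{t(i)},\lambda_i)$.

By (7) and Lemma 4(c), we may replace $\Phi$ by $c$. The ergodic theorem then gives the limit $cE\alpha_0=z(\sigma)$. Convergence in $L^1$ follows from boundedness. ∎

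## IV. Proof of Theorem 1: Logarithmic Averages

In general $\Phi(y,\lambda)$ may oscillate in $\lambda$. To turn an average over $\log n$ into an average over $\lambda$, we show that at most scales the counts grow linearly with the sample size.

Call $w$ *$\epsilon$-even* in $X_1^n$ if $|N_{n'}(w)-(n'/n)N_n(w)|\le\epsilon N_n(w)$ for all $n'\le n$. Let $e_n(\epsilon,M)$ be the expected fraction of positions $i\le n$ that start no $\epsilon$-even word of count at most $M$.

**Lemma 5.** *For every $\epsilon>0$, $\lim_{M\to\infty}\limsup_K\operatorname{Av}_Ke_n(\epsilon,M)=0$.*

*Proof:* For a given $k$, let $\dots<R_{-1}<R_0=0<R_1<\cdots$ be the starts of $X_0^{k-1}$ in the whole realization, and put $\Gamma_k=R_1-R_{-1}$. The shift to the next occurrence preserves $P$, so the gaps $R_i-R_{i-1}$ form a stationary sequence. By Kac's theorem [12], their conditional mean given the word is $1/P(X_0^{k-1})$. Jensen's inequality gives
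$$E\log\Gamma_k\le H(X_0^{k-1})+\log2.\tag{8}$$

*Step 1: adjacent blocks of gaps are balanced.* Since $S_r/r\to H$, we can choose integers $J=J(r)\sim rH/\log2$ with $P\{S_r\le\log(r2^J)\}\to0$.

Let $\nu$ be the least $i\ge1$ for which $R_{-i}$ is also a start of $X_0^{k+r-1}$, and define $\nu'$ in the same way using $R_i$. Given $Y_k$, at most $2^J$ values of $X_k^{k+r-1}$ make $\nu\le2^J$. Hence
$$P\{\nu\le2^J\}\le P\{S_r\le\log(r2^J)\}+1/r\to0,$$
uniformly in $k$. Shifting to the next occurrence of the longer word shows that $\nu'$ has the same law as $\nu$.

Independently choose, uniformly, an interval of $2^J$ indices that contains the index $1$. Let $D_j$ be the sum of the gaps over its dyadic subinterval of size $2^j$ containing $1$, and put $x_j=2D_j/D_{j+1}-1$.

By stationarity, given the vector of gaps in the large interval, these subintervals arise from successive fair choices of halves. Since $\frac12(\sqrt{1+x}+\sqrt{1-x})\le e^{-x^2/8}$, with $j_0=\lfloor\sqrt r\rfloor$ we get
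$$E\prod_{j_0\le j<J}\sqrt{1+x_j}\;e^{x_j^2/8}\le1.$$
So, with probability at least $1-1/r$,
$$(J-j_0)\log2+\frac14\sum_{j_0\le j<J}x_j^2\le\log\frac{D_J}{D_{j_0}}+2\log r.\tag{9}$$

If $\nu,\nu'>2^J$, then $D_J\le\Gamma_{k+r}$. With probability at least $1-2^{-j_0}$, also $D_{j_0}\ge\Gamma_k$. The left side of (9) is always $O(r)$, and $\Gamma_{k+r}\ge\Gamma_k$ always. Taking expectations gives, uniformly in $k$,
$$rH+\frac14\sum_{j<J}Ex_j^2\le E\log\frac{\Gamma_{k+r}}{\Gamma_k}+o(r).$$
Sum this over $k=r,2r,\dots,Lr$ and use (8). We obtain
$$\lim_{r\to\infty}\limsup_{L\to\infty}\frac1{LJ}\sum_k\sum_{j<J}Ex_j^2=0.\tag{10}$$

*Step 2: balanced scales cover most sample sizes.* Fix a large integer $d$. Call $(k,j)$ *usable* if $\nu'>2^J$ and
$$|R_{a2^j}/R_{2^j}-a|\le1/d\qquad\text{for all integers }|a|\le3d.$$
The displayed condition holds if each of $6d-1$ adjacent pairs of blocks of $2^j$ gaps is sufficiently balanced. By stationarity and Markov's inequality, it fails with probability at most $C_dEx_j^2$. By (10), the expected fraction of usable pairs tends to one, as $L\to\infty$ and then $r\to\infty$.

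To a usable pair assign the integers $n\in[dR_{2^j},dR_{2^{j+1}})$. Their reciprocals sum to at least $\log(2-1/d)$. These ranges are disjoint: $\nu'>2^J$ places the first return of the $(k+r)$-word beyond $R_{2^J}$, and first returns increase with word length.

Take such an $n\ge dk$ and any window of length $n$ containing the origin. Every subinterval of length $n'$ contains $2^j(n'/R_{2^j}+O(1))$ occurrences of $X_0^{k-1}$, with an absolute constant in the error. Thus the word is $O(1/d)$-even in the window and has count at most $7d2^J$. Its occurrence at the origin lies inside the window for all but a fraction $1/d$ of the window's placements.

Given $K$, take $L=\lfloor(1-1/d)\log K/(rH)\rfloor-1$. By Kac's theorem, Markov's inequality and the Shannon–McMillan theorem, $d\,\Gamma_{(L+1)r}\le K$ with probability tending to one. On this event all the ranges lie in $[1,K]$. The integers $n<dLr$ have reciprocal sum $O(\log\log K)$.

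So, for $d$ large in terms of $\epsilon$, stationarity gives
$$\liminf_K\operatorname{Av}_K\big[1-e_n(\epsilon,7d2^J)\big]\ge\Big(1-\frac1d\Big)^2\frac{\log(2-1/d)}{\log2}\,(1-o(1))$$
as $r\to\infty$. Now let $d\to\infty$. ∎

*Proof of Theorem 1(a) and (b):* Draw $n\le K$, independently of the process, with probability proportional to $1/n$. We write $o_P$ for errors that are small in probability when first $K\to\infty$ and then $M\to\infty$. Fix $u\ge0$, and put $\theta=e^{-u}$ and $n'=\lceil\theta n\rceil$. The cut always refers to $X_1^n$.

By Lemmas 3 and 5, at most starts $i$ there is an $\epsilon$-even word that extends $w_i$. Among the even words that extend cut words, keep those that are minimal in the prefix order. Their sets of starts are disjoint and cover most positions. Summing their counts within each cut word gives, since $\epsilon$ is arbitrary,
$$\sum_{w\in\text{cut}}\big(\theta N_n(w)-N_{n'}(w)\big)^+=o_P(n).$$
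Also $\sum_wN_{n'}(w)\le n'$ and $\sum_wN_n(w)=n-o_P(n)$. Hence
$$\sum_{w\in\text{cut}}|N_{n'}(w)-\theta N_n(w)|=o_P(n).\tag{11}$$

Thus, for most $i\le n'$, the word $w_i$ lies inside $X_1^{n'}$ and $\log N_{n'}(w_i)$ is close to $\lambda_i-u$. Apply Theorem 1′ at sample size $n'$, and use Lemma 3 to control its exceptional ends. By (2), each discarded start accounts for at most $b$ words. We find
$$\frac{Z_{n'}(\sigma)}{n'}=\frac1{n'}\sum_{i\le n'}\alpha_i\Phi(Y_{t(i)},\lambda_i-u)+o_P(1).$$

For fixed $M$, we may approximate $\alpha_i$ in mean by a function of the first $k$ letters of $w_i$. We may likewise approximate $\Phi(Y_{t(i)},\cdot)$, uniformly on a bounded interval, by a function of its last $k$ letters. This follows from martingale convergence, the Lipschitz bound and Lemma 3.

The summand then depends only on $w_i$, so (11) lets us average over $i\le n$ instead:
$$\frac{Z_{n'}(\sigma)}{n'}-z(\sigma)=\Psi_n(u)+o_P(1),\qquad \Psi_n(u)=\frac1n\sum_{i\le n}\alpha_i[\Phi(Y_{t(i)},\lambda_i-u)-c].\tag{12}$$
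By boundedness, (12) may be integrated over $u\in[0,\Lambda]$. Moreover,
$$\frac1\Lambda\int_0^\Lambda\chi(u)\Psi_n(u)\,du=\frac1n\sum_i\alpha_i\Phi_\chi(Y_{t(i)},\lambda_i).\tag{13}$$

For $\chi\equiv1$, (7) and Lemma 4(a) make (13) arbitrarily small in mean when $\Lambda$ is large. Replacing a bounded sequence $a_n$ by $\Lambda^{-1}\int_0^\Lambda a_{\lceil ne^{-u}\rceil}\,du$ changes its logarithmic average by $o(1)$ as $K\to\infty$. This proves (a).

The supremum of (13) over $\chi$ equals $\Lambda^{-1}\int_0^\Lambda|\Psi_n(u)|\,du$. The functions $\Psi_n$ are uniformly bounded and uniformly Lipschitz. So, to any prescribed accuracy, the supremum is attained on a fixed finite set of functions $\chi$. Apply (7) and Lemma 4(b) to each of them. The same averaging argument proves (b). ∎

## Appendix

*Proof of Lemma 4:* Two of the right flanks of $\sigma$ differ, so
$$\beta(y)\le E_y(1-e^{-S_b})\le E_y\min(1,S_b).$$
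We can therefore write $\beta(y)=E_y\rho$ with $0\le\rho\le\min(1,S_b)$. Over the $j$ for which $S_j$ lies in a given unit interval, the sum of $\rho\circ T^j$ is at most $2b$, because each residue class mod $b$ contributes at most two. Hence
$$G(x,\lambda)=\sum_{j\in\mathbf Z}\rho(T^jx)\,\kappa(\lambda-S_j(x))$$
is bounded and uniformly Lipschitz in $\lambda$. So is its part with $j\ge0$, whose conditional mean is $\Phi$. The part with $j<0$ tends to zero uniformly as $\lambda\to\infty$. Thus
$$\Phi(y,\lambda)=E_yG(X,\lambda)+o(1).\tag{14}$$

*The information flow.* The map $\hat T(x,\lambda)=(Tx,\lambda-I(x))$ preserves $P\times\mathrm{Leb}$ and leaves $G$ invariant. Almost every orbit meets $\Omega=\{0\le\lambda<I(x)\}$ exactly once. On the $\hat T$-invariant sets define the probability
$$\mu(A)=H^{-1}(P\times\mathrm{Leb})(A\cap\Omega).$$
For integrable $f$ and bounded invariant $G'$,
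$$\iint fG'\,dP\,d\lambda=H\int\tilde fG'\,d\mu,\qquad \tilde f=\sum_jf\circ\hat T^j.\tag{15}$$
Taking $f$ to be the indicator of a translate of $\Omega$ shows that translations in $\lambda$ preserve $\mu$. Since $\int\kappa=1/(m(m-1))$, (15) also gives $\int G\,d\mu=c$.

For $f=1\{a\le\lambda\le a+1\}$, the function $\tilde f$ is $\mu$-integrable, and its law does not depend on $a$. So, for uniformly bounded invariant functions $G'$,
$$\|G'\|_{L^2(\mu)}\to0\quad\Longrightarrow\quad\sup_a\int_a^{a+1}E|G'(X,\lambda)|\,d\lambda\to0.\tag{16}$$
For uniformly Lipschitz functions, smallness of such an integral implies smallness of its integrand.

*Parts (a) and (b).* The translation flow is ergodic because $T$ is. The mean ergodic theorem, (14) and (16) give (a).

An eigenfunction of the flow has the form $\phi(x)e^{\mathrm i\tau\lambda}$, where $\phi\circ T=e^{\mathrm i\tau I}\phi$ and $|\phi|$ is constant. Then $\phi=e^{-\mathrm i\tau S_{-j}}\,\phi\circ T^{-j}$. The first factor depends only on $Y_0$, and the $L^2$ distance from the second factor to the functions of $Y_0$ tends to zero as $j\to\infty$. So $\phi$ depends only on $Y_0$.

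For a nonlattice process, the flow therefore has no nonzero eigenfrequency and is weakly mixing. Let $\Gamma(u)$ be the covariance of $G$ with its translate by $u$. Then
$$\sup_\chi\Big\|\frac1\Lambda\int_0^\Lambda\chi(u)[G(\cdot,\cdot-u)-c]\,du\Big\|_{L^2(\mu)}^2\le\frac1{\Lambda^2}\int_0^\Lambda\!\!\int_0^\Lambda|\Gamma(u-u')|\,du\,du'\to0.$$
Together with (14) and (16), this proves (b).

*Part (c).* Let $\mathcal J_a$ be the $\sigma$-field of invariant sets whose intersection with $\{\lambda<a\}$ is measurable with respect to $(Y_0,\lambda)$, up to null sets. These $\sigma$-fields decrease with $a$. Put $G_a=E_\mu\{G\mid\mathcal J_a\}$.

If $f=f(Y_0,\lambda)$ is supported in $a\le\lambda\le a+1$, then only terms with $j<0$ contribute to $\tilde f$ on $\{\lambda<a\}$. So $\tilde f$ is $\mathcal J_a$-measurable. Applying (15) and taking the supremum over $|f|\le1$ gives
$$\int_a^{a+1}E|E_{Y_0}G(X,\lambda)-c|\,d\lambda\le\int_a^{a+1}E|G_a(X,\lambda)-c|\,d\lambda.$$
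By reverse martingale convergence and (16), it suffices to show that every bounded invariant function of the form $f(Y_0,\lambda)$ is constant. After convolution in $\lambda$ we may assume that $f$ is $B$-Lipschitz. Almost surely, for all $\lambda$ and $j$,
$$f(Y_j,\lambda)=f(Y_0,\lambda+S_j).\tag{17}$$

Let $p,p'$ be the two conditional probabilities in (OC), and let $\delta\ne0$ belong to the essential range of $\log(p/p')$ on $\{pp'>0\}$. For $0<\epsilon<1$, the event
$$A=\{X_0^{\ell-1}=v,\ |\log(p/p')-\delta|<\epsilon\}$$
has positive probability. For $x\in A$, let $x'$ be obtained by replacing this block $v$ with $v'$. The image of $P|_A$ under $x\mapsto x'$ is at most $e^{|\delta|+1}P$. By martingale convergence,
$$\Delta_j=S_j(x')-S_j(x)\to\log(p/p')\quad\text{a.s. on }A.$$

The sequences $x$ and $x'$ have the same $Y_0$, so (17) gives $f(Y_j(x'),\lambda)=f(Y_j(x),\lambda+\Delta_j)$. On the other hand, approximating $f(\cdot,\lambda)$ in $L^1$ by a function of finitely many letters shows that
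$$E\{1_A\,|f(Y_j(X'),\lambda)-f(Y_j(X),\lambda)|\}\to0.$$
It follows that
$$\limsup_jE\{1_A\,|f(Y_j,\lambda+\delta)-f(Y_j,\lambda)|\}\le B\epsilon P(A).$$
Average over $j$, use the ergodic theorem, divide by $P(A)$ and let $\epsilon\to0$. We conclude that $f$ has period $\delta$ in $\lambda$.

By (17), the Fourier coefficient $\phi_\tau(y)$ of $f$ at a frequency $\tau\in(2\pi/\delta)\mathbf Z$ satisfies $\phi_\tau(Y_1)=e^{\mathrm i\tau I}\phi_\tau(Y_0)$. Its modulus is constant by ergodicity. Since the process is nonlattice, $\phi_\tau=0$ for $\tau\ne0$, and $\phi_0$ is constant. This proves (c). ∎

For a lattice process, the same periodicity argument applies to $f=\phi(y)e^{\mathrm i\tau\lambda}$. It shows that every finite log-ratio $\log(p/p')$ lies in $(2\pi/\tau)\mathbf Z$ a.s., which is the criterion used in Remark 3.
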